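# Critical slowing down of data-augmentation Gibbs samplers for high-dimensional probit regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the two standard data-augmentation samplers for Bayesian probit regression slow down as the data approach linear separability. The design is Gaussian, the responses are independent of it, the prior is $N(0,cI_p)$ and $n/p\to r>1$. The data are then separable for $r<2$ and not for $r>2$, while the bounds of Ascolani and Zanella are of order $c$ on both sides. We prove matching upper and lower bounds showing that the relaxation time of both samplers has order
$$\min\{c,\ (r-2)_+^{-5/3}\}.$$
The critical exponent is thus $5/3$, and the crossover occurs at $r-2\asymp c^{-3/5}$. Entropy contraction is polynomially slower, with exponent at least $2$. The upper bound rests on a new inequality for the covariance of a probit posterior, which holds for every data set.

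## 1. Introduction

### 1.1 The model

Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$, and let $y\in\{0,1\}^n$. In the latent variable form of Albert and Chib (1993), probit regression with prior variance $c$ is
$$y_i=\mathbb 1(z_i>0),\qquad z\mid\beta\sim N(X\beta,I_n),\qquad \beta\sim N(0,cI_p).\tag{1}$$
We write $\pi$ for the posterior of $(z,\beta)$ and for its marginals. Multiplying $x_i$ and $z_i$ by $2y_i-1$ affects neither $\pi(\beta)$ nor the speed of the samplers, so all formulas below take $y_i=1$. Then
$$\pi(\beta)\propto e^{-U(\beta)},\qquad U(\beta)=\frac\kappa2|\beta|^2+\sum_{i=1}^nh(\eta_i),\tag{2}$$
where $\kappa=1/c$, $\eta_i=x_i^T\beta$ and $h=-\log\Phi$. Posterior expectations are denoted by $\langle\cdot\rangle$. We set $\bar\beta=\langle\beta\rangle$, $\bar\eta=X\bar\beta$ and $\Sigma=\mathrm{Cov}_\pi(\beta)$.

The data are *separable* if $Xu\ge0$ for some $u\ne0$. In that case the posterior becomes improper as $c\to\infty$.

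### 1.2 The algorithms

Let $A=\kappa I_p+X^TX$ and $l_i=x_i^TA^{-1}x_i$.

**Data Augmentation (DA).** An iteration first draws the $z_i$ independently from $N(\eta_i,1)$ restricted to $(0,\infty)$. It then draws $\beta\sim N(A^{-1}X^Tz,A^{-1})$. The values of $\beta$ form a reversible chain, whose kernel we call $P_{\rm MG}$.

**Collapsed Gibbs (CG).** This is the random scan version of the sampler of Holmes and Held (2006), which integrates out $\beta$. Its kernel $P_{\rm CG}$ picks $i$ uniformly and redraws $z_i$ from $\pi(z_i\mid z_{-i})$. That conditional is a normal law of variance $1/(1-l_i)$ restricted to $(0,\infty)$.

## 2. Main results

### 2.1 Relaxation times

We count $n$ steps of CG as one iteration, and define
$$\tau_{\rm DA}=\frac1{\mathrm{Gap}(P_{\rm MG})}=\sup_F\frac{\mathrm{Var}\,F(\beta)}{\langle\mathrm{Var}(F\mid z)\rangle},\qquad \tau_{\rm CG}=\frac1{n\,\mathrm{Gap}(P_{\rm CG})}=\sup_F\frac{\mathrm{Var}\,F(z)}{\sum_i\langle\mathrm{Var}(F\mid z_{-i})\rangle}.$$
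Both kernels are positive operators, so $t$ iterations multiply the $\chi^2$ divergence from $\pi$ by at most $e^{-2t/\tau}$. The worst-case integrated autocorrelation time of $P_{\rm MG}$ is $2\tau_{\rm DA}-1$.

### 2.2 Relaxation time bounds

**Assumption A.** The entries of $X$ are independent $N(0,1/p)$ variables, $y$ is deterministic or independent of $X$, and $n,p\to\infty$ with $n/p\to r$.

The sign change of Section 1.1 preserves this assumption. We write w.h.p. for "with probability tending to one".

Ascolani and Zanella (2026) bound the mixing times of both samplers uniformly over $y$. Under Assumption A their results give relaxation times $O(1+c(1+\sqrt r)^2)$, a bound that increases with $r$. Their simulations with $y_i\equiv1$ behave differently. For $c=10$ and $p=200$, their numerical bounds on the mixing time of DA are $44$, $54$ and $20$ at $r=0.2$, $1.25$ and $3$.

Between the last two values lies $r=2$, where the data stop being separable (Cover, 1965). We therefore ask how the speed of the samplers depends jointly on $c$ and on the distance from this threshold. Define
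$$T=T(r,c)=\min\{c,\ (r-2)_+^{-5/3}\},$$
with $T=c$ for $r\le2$.

**Theorem 1.** *For every $R\ge3$ there is $K<\infty$ with the following property. For all $r\in[1+1/R,R]$ and $c\in[1,\infty)$, under Assumption A,*
$$K^{-1}\,T(r,c)\le\tau_{\rm CG}\le\tau_{\rm DA}\le K\,T(r,c)\qquad\text{w.h.p.}$$

*Proof.* See Appendix B.1. ∎

From now on, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $R$.

**Remark 2.** The limit is taken with $r$ and $c$ fixed. The content of the theorem is that $K$ depends on neither, so it describes the joint regime $c\to\infty$, $r\to2$.

**Remark 3.** When $r>2$ and $T$ is large, the proof also gives $|\bar\beta|^2/p\asymp T^{4/5}$ and $\mathrm{tr}(\Sigma)/p\asymp T^{2/5}$. Under a vague prior these diverge as $(r-2)^{-4/3}$ and $(r-2)^{-2/3}$. Neither the size of the coefficients nor their average posterior variance has the order of the relaxation time.

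#### 2.2.1 Proof technique

The proof has three parts.

First, the recently proved Kannan–Lovász–Simonovits (KLS) inequality shows that both relaxation times have the order of the operator norm $\|\Sigma\|$ (Section 5.1).

Second, a leave-one-out expansion determines the variance of $|\beta|^2$ (Appendix A). Let $s$ be the typical ratio between the mean and the standard deviation of the latent variable of a new observation. Just above the threshold, $s$ solves
$$\frac{r-2}2+\frac{2s^2}c\approx\frac{\text{const}}{s^3}.$$
The cube appears because the terms of order $s^{-1}$ and $s^{-2}$ vanish. The variance along $\bar\beta$ then has order $s^5\asymp T$, which gives the lower bound.

Third, we show that no other direction is slower. This is the main difficulty, because fixed point equations do not control operator norms. There are about $p(1+1/s)$ observations whose $\eta_i$ is near zero or negative with posterior probability $\gtrsim1/s$. By Theorem 6 below, their linear predictors have covariance $\lesssim s^3I$. These rows are selected by the data, but a conditioning argument shows that their smallest singular value is $\gtrsim1/s$ once one direction, essentially that of $\bar\beta$, is removed. Together these two facts give $s^3\cdot s^2=s^5$.

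### 2.3 Related literature

Roy and Hobert (2007) proved geometric ergodicity of DA, and Qin and Hobert (2019) treated regimes where only one of $n$ and $p$ grows. Johndrow et al. (2019) showed that DA is slow on imbalanced data with an intercept. The closest bounds are those of Lee and Zhang (2024) and Ascolani and Zanella (2026). They hold for every data set, and under Assumption A they grow linearly in $c$ for every $r$.

Chak, Rico and Zanella (2026) show that the probit likelihood is itself well conditioned when $p/n$ is small enough. Their criterion requires every hyperplane through the origin to misclassify at least $p$ observations, which fails near $r=2$.

The measure (2) is an instance of the model of Shcherbina and Tirozzi (2003). Our equations (10) are its replica-symmetric equations, and the leave-one-out method follows Talagrand (2011, Ch. 3). See Sáenz and Sur (2026) for models with a signal. We rederive the equations because we also need their derivative in $\kappa$.

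Soft modes of the perceptron near its jamming transition were studied by physics methods in Franz et al. (2015) and Altieri et al. (2016). Our conditioning step is a form of the Kac–Rice argument, used for mean-field equations by Fan, Mei and Montanari (2021). We know of no earlier determination of the order of the relaxation time at the separability threshold.

### 2.4 Implications

Theorem 1 has three consequences under Assumption A.

1. The order $c$ given by Ascolani and Zanella is attained exactly when $r-2\lesssim c^{-3/5}$. This range includes data that are not separable.
2. For $r>2$, raising the prior variance slows the samplers only until $c\asymp(r-2)^{-5/3}$.
3. Collapsing never increases the relaxation time, and for fixed $r>1$ it gains at most a constant factor.

## 3. The role of the tails (and entropy contraction)

The method of Ascolani and Zanella controls the entropy contraction time
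$$\tau_{\rm EC}=\Big(1-\sup_\mu\frac{\mathrm{KL}(\mu P_{\rm MG},\pi)}{\mathrm{KL}(\mu,\pi)}\Big)^{-1},$$
and gives $\tau_{\rm EC}\lesssim c$ here. No refinement of a bound on this quantity can yield Theorem 1.

**Proposition 4.** *In the setting of Theorem 1, $\tau_{\rm EC}\gtrsim\min\{c,(r-2)_+^{-2}\}$ w.h.p.*

*Proof.* See Appendix B.2. ∎

For example, at $r=2+c^{-1/2}$ we have $\tau_{\rm EC}\asymp c$ but $\tau_{\rm DA}\asymp c^{5/6}$. The slow starting distributions lie far in the tails, along a direction that almost separates the data.

## 4. Discussion

### 4.1 Some practical takeaways

Failure of separability does not by itself make a vague prior computationally cheap. Near the threshold, halving $n/p-2$ costs a factor of about $2^{5/3}\approx3.2$ in the scaling law.

The proof also identifies a statistic to monitor. The Gaussian Poincaré inequality gives $\langle\mathrm{Var}(|\beta|^2\mid z)\rangle\le4\|A^{-1}\|\langle|\beta|^2\rangle$. By (6) and Lemma 10(iii), $|\beta|^2$ therefore attains the supremum defining $\tau_{\rm DA}$ up to a constant when $r>2$ and $T$ is large.

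### 4.2 Open questions

1. When the responses carry a signal, the threshold moves (Candès and Sur, 2020). We have not determined whether the exponent remains $5/3$.
2. We do not know whether the exponent $2$ in Proposition 4 is sharp.
3. Our argument does not cover $c=\infty$, or $r-2$ vanishing with $n$ while $c$ grows.

## 5. General theory about the covariance of probit posteriors

Proposition 5 and Theorem 6 hold for every $X$ and $y$. They use the following result of Bizeul, Klartag and Lehec (2026, Theorem 1.1); see also Balasubramanian and Kasiviswanathan (2026).

**KLS inequality.** *There is a universal constant $K_0$ such that every log-concave probability measure $\mu$ and every smooth $F$ satisfy $\mathrm{Var}_\mu F\le K_0\|\mathrm{Cov}(\mu)\|\int|\nabla F|^2d\mu$.*

### 5.1 From relaxation times to the covariance

**Proposition 5.** *Let $\Lambda=\lambda_{max}(A\Sigma)$. Then $\Lambda\ge1$ and*
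$$\max\{1,\ (1-\max_il_i)(\Lambda-1)\}\le\tau_{\rm CG}\le\tau_{\rm DA}\le1+K_0(\Lambda-1).$$

*Proof.* The vector $w=A^{-1/2}X^Tz$ is log-concave, and $A^{1/2}\beta=w+Z$ with $Z\sim N(0,I_p)$ independent of $z$. Hence $\mathrm{Cov}(w)=A^{1/2}\Sigma A^{1/2}-I$, which has norm $\Lambda-1$.

Given $F$, let $G(w)=\mathbb EF(w+Z)$. Bessel's inequality gives $|\nabla G(w)|^2=|\mathbb E[ZF(w+Z)]|^2\le\mathrm{Var}(F\mid z)$. By the KLS inequality,
$$\mathrm{Var}\,F=\langle\mathrm{Var}(F\mid z)\rangle+\mathrm{Var}\,G\le(1+K_0(\Lambda-1))\langle\mathrm{Var}(F\mid z)\rangle .$$
This proves the last inequality. It is the proximal sampler bound of Chen et al. (2022, Theorem 4).

The two marginal chains of DA have the same gap (Liu, Wong and Kong, 1994). The $z_i$ are independent given $\beta$, so the Efron–Stein inequality yields
$$\mathrm{Var}\,F(z)\le\tau_{\rm DA}\langle\mathrm{Var}(F\mid\beta)\rangle\le\tau_{\rm DA}\sum_i\langle\mathrm{Var}(F\mid\beta,z_{-i})\rangle\le\tau_{\rm DA}\sum_i\langle\mathrm{Var}(F\mid z_{-i})\rangle .$$
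Thus $\tau_{\rm CG}\le\tau_{\rm DA}$.

The choice $F=z_1$ shows that $\tau_{\rm CG}\ge1$. Finally, let $F$ be the first principal component of $w$. It has variance $\Lambda-1$ and equals $a^Tz$ with $|a|\le1$. Since $\mathrm{Var}(z_i\mid z_{-i})\le1/(1-l_i)$, the remaining inequality follows. ∎

### 5.2 A covariance inequality

The Brascamp–Lieb inequality bounds $\Sigma$ by the average inverse Hessian of $U$. It is useful only if enough observations contribute curvature simultaneously. The next result requires only that each of them does so with some probability.

**Theorem 6.** *For every $a\in\mathbb R$ there is $K_a<\infty$ such that, for all $n,p,X,c$ and all $\lambda\in\mathbb R^n$,*
$$\mathrm{Var}\Big(\sum_i\lambda_i\eta_i\Big)\le K_a\sum_i\lambda_i^2\,\frac{1+\mathrm{Var}(\eta_i)}{\pi(\eta_i\le a)}.$$

*Proof.* Change coordinates linearly so that $\Sigma=I$. Then $|x_i|^2=\mathrm{Var}(\eta_i)$, and $\nabla^2U\succ X^TDX$ still holds with $D=\mathrm{diag}(h''(\eta_i))$.

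Let $L=\Delta-\nabla U\cdot\nabla$. The functions $Lu$ with $u\in C_c^\infty$ are dense among the centred functions of $L^2(\pi)$ (Cordero-Erausquin et al., 2004). By duality and integration by parts, the standard deviation of $\sum_i\lambda_i\eta_i$ is the supremum of $\sum_i\lambda_ix_i^T\langle V\rangle$ over $V=\nabla u$ with $\langle(Lu)^2\rangle=1$.

For such $V$, Bochner's formula reads $1=\langle\|\nabla V\|_F^2\rangle+\langle V^T\nabla^2U\,V\rangle$. Applying the KLS inequality to each coordinate of $V$, we obtain
$$\sum_i\langle h''(\eta_i)(x_i^TV)^2\rangle\le1,\qquad\langle|V-\langle V\rangle|^2\rangle\le K_0.\tag{3}$$

Let $\chi(t)=\min\{1,(a+1-t)_+\}^2$, so that $\chi^2\le\chi$ and $(\chi')^2\le4\chi$. On the support of $\chi$ we have $h''\ge m_a$ for some $m_a>0$. Put $\chi_i=\chi(\eta_i)$ and $p_i=\langle\chi_i\rangle\ge\pi(\eta_i\le a)$. Then
$$\sum_i\lambda_ix_i^T\langle V\rangle=\sum_i\frac{\lambda_i}{p_i}\langle\chi_i\,x_i^TV\rangle-\langle(V-\langle V\rangle)^TW\rangle,\qquad W=\sum_i\frac{\lambda_i}{p_i}(\chi_i-p_i)x_i .$$
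By (3) and Cauchy–Schwarz, the first term is at most $(\sum_i\lambda_i^2/(m_ap_i))^{1/2}$. The second is at most $(K_0\langle|W|^2\rangle)^{1/2}$ in absolute value.

The Brascamp–Lieb (1976) inequality states that $\mathrm{Var}\,F\le\langle\nabla F^T(\nabla^2U)^{-1}\nabla F\rangle$. Since $X(\nabla^2U)^{-1}X^T\preceq D^{-1}$, it gives for every $b\in\mathbb R^n$
$$\mathrm{Var}\Big(\sum_ib_i\chi_i\Big)\le\sum_ib_i^2\Big\langle\frac{\chi'(\eta_i)^2}{h''(\eta_i)}\Big\rangle\le\frac4{m_a}\sum_ib_i^2p_i .$$
Summing over the coordinates of $W$ gives $\langle|W|^2\rangle\le(4/m_a)\sum_i\lambda_i^2|x_i|^2/p_i$, and the claim follows. ∎

## References

- Albert, J. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *JASA* 88.
- Altieri, A., Franz, S. and Parisi, G. (2016). The jamming transition in high dimension: an analytical study of the TAP equations and the effective thermodynamic potential. arXiv:1607.00966.
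- Ascolani, F. and Zanella, G. (2026). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. *JMLR* 27; arXiv:2505.14343.
- Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Candès, E. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Chak, M., Rico, Z. and Zanella, G. (2026). Strong log-concavity in probit regression. arXiv:2605.31218.
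- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386.
- Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Fan, Z., Mei, S. and Montanari, A. (2021). TAP free energy, spin glasses and variational inference. *Ann. Probab.* 49.
- Franz, S., Parisi, G., Urbani, P. and Zamponi, F. (2015). Universal spectrum of normal modes in low-temperature glasses. *PNAS* 112.
- Holmes, C. and Held, L. (2006). Bayesian auxiliary variable models for binary and multinomial regression. *Bayesian Anal.* 1.
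- Johndrow, J., Smith, A., Pillai, N. and Dunson, D. (2019). MCMC for imbalanced categorical data. *JASA* 114.
- Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
- Liu, J., Wong, W. and Kong, A. (1994). Covariance structure of the Gibbs sampler. *Biometrika* 81.
- Qin, Q. and Hobert, J. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *Ann. Statist.* 47.
- Roy, V. and Hobert, J. (2007). Convergence rates and asymptotic standard errors for MCMC algorithms for Bayesian probit regression. *JRSS B* 69.
- Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
- Shcherbina, M. and Tirozzi, B. (2003). Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234.
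- Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.

## Appendix A. Additional useful results

Assumption A is in force throughout, and $Z\sim N(0,1)$. Unlike $\lesssim$, the symbols $O(\cdot)$, $O_P(\cdot)$ and $o_P(\cdot)$ may depend on $r$ and $c$. Bounds written $O(\cdot)$ are deterministic.

### A.1 Preliminaries

**The inverse Mills ratio.** Let $f=-h'=\phi/\Phi$. We use the classical facts that $h''(t)=f(t)(f(t)+t)\in(0,1)$, that $h''(t)\to1$ as $t\to-\infty$, and that
$$t<f(-t)<t+1/t\quad(t>0),\qquad f(-t)=t+1/t+O(t^{-3})\quad(t\to\infty).$$

**Singular values.** Let $B$ be a $k\times d$ matrix of independent $N(0,1)$ entries, with $k\ge d$. Then (Davidson and Szarek, 2001)
$$\mathbb P(\sigma_{min}(B)\le\sqrt k-\sqrt d-t)\le e^{-t^2/2},\qquad\mathbb P(\|B\|\ge\sqrt k+\sqrt d+t)\le e^{-t^2/2}.\tag{4}$$

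**A priori bounds.** Since $\nabla^2U\succeq\kappa I$, the posterior is a $\sqrt c$-Lipschitz image of a standard Gaussian (Caffarelli, 2000). Hence $\Sigma\preceq cI$, each $w^T\beta$ is sub-Gaussian with variance proxy $c|w|^2$, and
$$\|F-\langle F\rangle\|_{L^k(\pi)}\le C_k\sqrt c\,\|\nabla F\|_{L^k(\pi)}\qquad(k\ge2),\tag{5}$$
with $C_2=1$. The mode $\beta^*$ satisfies $\kappa|\beta^*|^2/2\le U(0)=n\log2$, and $\langle|\beta-\beta^*|^2\rangle\le cp$. It follows that $|\beta|$ and
$$S=-\tfrac12\big(|\beta|^2-\langle|\beta|^2\rangle\big)$$
are $O(\sqrt p)$ in every $L^k(\pi)$.

A dot denotes the derivative in $\kappa$ at fixed $X$, so that $\partial_\kappa\langle F\rangle=\langle FS\rangle$. Set
$$q_n=|\bar\beta|^2/p,\qquad v_n=\mathrm{tr}(\Sigma)/p,\qquad\rho_n=q_n+v_n .$$
Then
$$\dot q_n=\frac2p\mathrm{Cov}(\bar\beta^T\beta,S),\qquad\dot\rho_n=-\frac1{2p}\mathrm{Var}(|\beta|^2).\tag{6}$$
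In particular $q_n,v_n,\dot q_n,\dot v_n$ are all $O(1)$, and $|\partial_\kappa\bar\beta|=O(\sqrt p)$.

### A.2 A leave-one-out expansion

The subscript $0$ refers to the posterior given the first $n-1$ observations, which satisfies the same a priori bounds. Let $x=x_n$, and let $\mathbb E_x$ average over $x$ alone. Put
$$\tilde\beta=\beta-\bar\beta_0,\qquad m=x^T\bar\beta_0,\qquad u=x^T\tilde\beta,\qquad Q=|\tilde\beta|^2/p .$$
Then $\eta_n=m+u$. Given the other rows, $m\sim N(0,q_0)$, and $\dot m$ is centred Gaussian with variance $O(1)$. For a function $F$, write $\tilde F(m,v)=\mathbb EF(m+\sqrt vZ)$.

**Lemma 7.** *Let $F''$ be a Schwartz function. Let $W(\beta)$ not depend on $x$, with $\langle W\rangle_0=O(1)$ and $\langle W^2\rangle_0=O(p)$. Then*
$$\mathbb E_x\big\langle W\,[F(m+u)-\tilde F-\tilde F_m\,u-\tilde F_v\,(Q-v_0)]\big\rangle_0^2=O(p^{-1/2}),$$
*where $\tilde F$ and its partial derivatives are evaluated at $(m,v_0)$.*

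*Proof.* For $F(t)=e^{i\omega t}$, the square bracket equals $e^{i\omega m}E_\omega(\beta)$, where
$$E_\omega=e^{i\omega u}-e_0\big(1+i\omega u-\omega^2(Q-v_0)/2\big),\qquad e_0=e^{-\omega^2v_0/2}.$$
Take independent draws $\beta_1,\beta_2$ from $\pi_0$. Given them, $(u_1,u_2)$ is centred Gaussian, with variances $Q_1,Q_2$ and covariance $Q_{12}=\tilde\beta_1^T\tilde\beta_2/p$. Put $e_j=e^{-\omega^2Q_j/2}$ and $a_j=e_j-e_0+e_0\omega^2(Q_j-v_0)/2$. Splitting $E_\omega$ into its Hermite components in $x$ of degree $0$, degree $1$ and higher degree gives
$$\mathbb E_x\big[E_\omega(\beta_1)\overline{E_\omega(\beta_2)}\big]=a_1a_2+\omega^2Q_{12}(e_1-e_0)(e_2-e_0)+e_1e_2\big(e^{\omega^2Q_{12}}-1-\omega^2Q_{12}\big).$$

Let $d=|Q_1-v_0|+|Q_2-v_0|+|Q_{12}|$. Since $e_1e_2e^{\omega^2|Q_{12}|}\le1$, Taylor's formula shows that the right side equals
$$\tfrac12\omega^4e_0^2Q_{12}^2+O(\omega^6d^3+\omega^8d^4).$$
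We multiply by $W(\beta_1)W(\beta_2)$, which is $O(p)$ in $L^2$, and average over the two draws. By (5), $d$ is $O(p^{-1/2})$ in every $L^k$. The remainder therefore contributes $O(p^{-1/2})(\omega^6+\omega^8)$.

For the main term, (5) gives $\mathrm{Var}_0(\tilde\beta^TB\tilde\beta)\le4c^2\|B\|_F^2$ for every symmetric matrix $B$. Therefore
$$\langle W(\beta_1)W(\beta_2)Q_{12}^2\rangle_0=p^{-2}\|\langle W\tilde\beta\tilde\beta^T\rangle_0\|_F^2\le p^{-2}\big(c\sqrt p\,|\langle W\rangle_0|+2c\langle W^2\rangle_0^{1/2}\big)^2=O(1/p).$$
Hence $\mathbb E_x|\langle WE_\omega\rangle_0|^2=O(p^{-1/2})(\omega^4+\omega^8)$.

A general $F$ is an affine function plus $\int g(\omega)\omega^{-2}(e^{i\omega t}-1-i\omega t)\,d\omega$, with $g$ a Schwartz function. The square bracket is linear in $F$ and vanishes on affine functions. Minkowski's inequality finishes the proof. ∎

Define the probability measure $\nu_{m,v}(dt)\propto\Phi(t)N(dt\mid m,v)$. With $\zeta=m/\sqrt{1+v}$, Gaussian integration gives
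$$\nu_{m,v}(f)=\frac{f(\zeta)}{\sqrt{1+v}},\qquad\nu_{m,v}(t)=m+v\,\nu_{m,v}(f),\qquad\nu_{m,v}(tf)=\frac{\zeta f(\zeta)}{1+v}.\tag{7}$$

**Lemma 8.**

*(i) $|\bar\beta-\bar\beta_0|=O_P(1)$, and $(q_n,v_n,\dot q_n,\dot v_n)=(q_0,v_0,\dot q_0,\dot v_0)+o_P(1)$.*

*(ii) $\mathbb E\langle|\eta_n|^k\rangle=O(1)$ for every $k$. For every continuous $F$ of polynomial growth, $\langle F(\eta_n)\rangle=\nu_{m,v_0}(F)+o_P(1)$.*

*(iii) Let $F$ be one of $t$, $f(t)$, $tf(t)$. Then $\partial_\kappa\langle F(\eta_n)\rangle=\partial_\kappa[\nu_{m,v_0}(F)]+o_P(1)$, and the left side is bounded in $L^{3/2}(\mathbb P)$.*

*Proof.* Apply Lemma 7 with $W=1$ and with $W=S_0$. Since $\langle S_0u\rangle_0=\dot m$ and $\langle S_0Q\rangle_0=\dot v_0$, we get
$$\langle F(\eta_n)\rangle_0=\tilde F+o_P(1),\qquad\partial_\kappa\langle F(\eta_n)\rangle_0=\tilde F_m\dot m+\tilde F_v\dot v_0+o_P(1)\tag{8}$$
whenever $F''$ is a Schwartz function. Also $\langle G\rangle=\langle G\,\Phi(\eta_n)\rangle_0/\langle\Phi(\eta_n)\rangle_0$ for every $G$. By (8), the reciprocal of the denominator is $O_P(1)$.

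(i) We have $|\mathrm{Cov}_0(\beta,\Phi(\eta_n))|\le\sqrt c$. This proves the first claim and gives $q_n=q_0+o_P(1)$.

Next, let $G$ be free of $x$, with $\langle G^2\rangle_0=O(1)$. Use Lemma 7 with $F=\Phi$ and $W=\sqrt p\,(G-\langle G\rangle_0)$. Here $\langle Wu\rangle_0$ and $\langle W(Q-v_0)\rangle_0$ are $O_P(1)$, so $\langle G\rangle-\langle G\rangle_0=O_P(p^{-1/2})$.

Put $G_1=S_0/\sqrt p$ and $G_2=\bar\beta_0^T\tilde\beta/\sqrt p$. By (6), $\dot\rho_n=-2\mathrm{Var}\,G_1$ and $\dot q_n=2\mathrm{Cov}(G_1,G_2)+o_P(1)$. Taking $G$ to be $|\beta|^2/p$, $G_1$, $G_2$, $G_1^2$ and $G_1G_2$ in turn proves the rest.

(ii) Jensen's inequality gives
$$\mathrm{KL}(\pi,\pi_0)\le-\log\langle\Phi(\eta_n)\rangle_0\le\langle h(\eta_n)\rangle_0=O(1+m^2+|x|^2).$$
Since $u$ is sub-Gaussian under $\pi_0$, the entropy inequality gives $\langle u\rangle^2\le2c|x|^2\,\mathrm{KL}(\pi,\pi_0)$. Moreover $\eta_n-\bar\eta_n$ is sub-Gaussian under $\pi$. The moment bounds follow. The second claim holds for $F\in C_c^\infty$ by (8), and extends by approximation using these moment bounds.

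(iii) The functions $\Phi$ and $F\Phi$ have Schwartz second derivatives, so the expansion follows from (8) and the quotient rule.

For integrability, let $w_i=1+\langle\eta_i^2\rangle$. Since $|F'(t)|=O(1+|t|)$, inequality (5) gives
$$\mathrm{Var}\Big(\sum_ib_iF(\eta_i)\Big)=O(\|X\|^2)\sum_ib_i^2w_i .$$
By duality, $\sum_i\mathrm{Cov}(F(\eta_i),S)^2/w_i=O(p\|X\|^2)$. By exchangeability, $\partial_\kappa\langle F(\eta_n)\rangle/\sqrt{w_n}$ is then bounded in $L^2(\mathbb P)$. Hölder's inequality and (ii) conclude. ∎

### A.3 The fixed point equations and their derivative

Integration by parts gives $\langle\nabla U\rangle=0$ and $\langle\beta^T\nabla U\rangle=p$. Consequently
$$\kappa\bar\beta=\sum_i\langle f(\eta_i)\rangle x_i,\qquad\kappa q_n=\frac1p\sum_i\langle f(\eta_i)\rangle\bar\eta_i,\qquad\kappa\rho_n-1=\frac1p\sum_i\langle\eta_if(\eta_i)\rangle.\tag{9}$$
For $q,v\ge0$, put $s=\sqrt{q/(1+v)}$ and $a(s)=\mathbb Eh''(sZ)$. Consider the equations
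$$\kappa q=r\,a(s)\frac{v-s^2}{1+v},\qquad\kappa(q+v)-1=-r\,a(s)\frac{s^2}{1+v}.\tag{10}$$
Let $\mathcal S$ be the set of $(q,v,\dot q,\dot v)\in[0,\infty)^2\times\mathbb R^2$ that satisfy (10) together with its formal derivative in $\kappa$.

**Proposition 9.** *The distance from $(q_n,v_n,\dot q_n,\dot v_n)$ to $\mathcal S$ tends to zero in probability. If moreover $(q_n,v_n)$ converges in probability to a constant $(q,v)$, then the empirical law of $\bar\eta_1,\dots,\bar\eta_n$ converges weakly in probability to the law of $M(\sqrt qZ)$, where $M(m)=\nu_{m,v}(t)$.*

*Proof.* We start with an averaging principle. Let $J_1,\dots,J_n$ be uniformly integrable variables that are permuted along with the rows of $X$. Suppose that:

- their average $\bar J$ is bounded and lies within $o_P(1)$ of a variable free of $x$;
- $\mathbb E_xJ_n=\Gamma+o_P(1)$ for a bounded symmetric function $\Gamma$ of the rows.

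Then $D=\bar J-\Gamma$ lies within $o_P(1)$ of a bounded variable $D_0$ free of $x$. Therefore
$$\mathbb E[D\bar J]=\mathbb E[DJ_n]=\mathbb E[D_0\,\mathbb E_xJ_n]+o(1)=\mathbb E[D\Gamma]+o(1),$$
which says that $\mathbb ED^2\to0$.

Now let $J_i$ be the summand in either of the last two identities of (9). By Lemma 8, $J_n$ and $\dot J_n$ are uniformly integrable, and
$$J_n=\Psi(m,v_0)+o_P(1),\qquad\dot J_n=\partial_\kappa[\Psi(m,v_0)]+o_P(1).$$
By (7), the function $\Psi$ is $\zeta f(\zeta)+vf(\zeta)^2/(1+v)$ in the first case and $\zeta f(\zeta)/(1+v)$ in the second. Its derivatives grow at most polynomially.

Put $\bar\Psi(q,v)=\mathbb E\Psi(\sqrt qZ,v)$, which is $C^1$ on $[0,\infty)^2$. We have $\mathbb E_x\Psi(m,v_0)=\bar\Psi(q_0,v_0)$, and this identity may be differentiated in $\kappa$. By (9) and Lemma 8(i), the principle applies to $J_i$ with $\Gamma=\bar\Psi(q_n,v_n)$. It also applies to $\dot J_i$ with $\Gamma=\partial_\kappa[\bar\Psi(q_n,v_n)]$.

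Stein's lemma and the identity $h''=f^2+tf$ give
$$\mathbb E[sZf(sZ)]=-s^2a(s),\qquad\mathbb Ef(sZ)^2=(1+s^2)a(s).\tag{11}$$
The two functions $r\bar\Psi$ are therefore the right sides of (10). So the residuals of all four equations defining $\mathcal S$ vanish in probability. They are continuous functions of a bounded vector, and the first claim follows by compactness.

For the second claim, apply the principle to $J_i=F(\bar\eta_i)$, with $F$ bounded and Lipschitz. Its hypotheses hold because $|\bar\beta-\bar\beta_0|=O_P(1)$ and $\bar\eta_n=M(m)+o_P(1)$. ∎

### A.4 Solutions near the threshold

**Lemma 10.** *There is $s_0=s_0(R)$ such that every point of $\mathcal S$ has $q,v>0$ and satisfies the following, where $\rho=q+v$.*

*(i) If $r\le2$, then $\max\{v,-\dot\rho/\rho\}\gtrsim c$.*

*(ii) If $r>2$, then $T\asymp(1+s)^5$ and $\rho\lesssim(1+s)^4$.*

*(iii) If $r>2$ and $s>s_0$, then $v\asymp s^2$ and $-\dot\rho/\rho\asymp s^5$.*

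*At most one solution $(q,v)$ of (10) has $s>s_0$.*

*Proof.* Subtracting the two equations in (10) gives $1-\kappa v=ra(s)v/(1+v)$. Hence $v>0$, and the first equation then forces $q>0$.

Put $\theta=\kappa v\in(0,1)$ and $\gamma=1/v$. Substitution turns (10) into $ra(s)=(1-\theta)(1+\gamma)$ and $s^2(\theta+\gamma)=1-\theta$. Equivalently,
$$(1-\theta)^2=\frac r2\big(1-\varepsilon(s)\big),\qquad\theta+\gamma=\frac{1-\theta}{s^2},\qquad\theta\gamma=\kappa,\tag{12}$$
where $\varepsilon(s)=1-2s^2a(s)/(1+s^2)$. These manipulations are smooth and reversible, so the formal derivative of (12) also holds. With $\delta=r-2$, equations (11) and (12) imply
$$\theta(2-\theta)+\frac\delta2\big(1-\varepsilon(s)\big)=\varepsilon(s),\qquad(1+\gamma)^2=r\,\frac{\mathbb Ef(sZ)^2}{s^2}.\tag{13}$$

*The function $\varepsilon$.* Let $k(t)=tf(t)+(1+t^2)\mathbb 1(t<0)$. By the Mills ratio bounds, $k$ is integrable and positive for $t\ne0$. By (11),
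$$\varepsilon(s)=\frac{2\,\mathbb Ek(sZ)}{1+s^2}=\frac{2\,j(s)}{s(1+s^2)},\qquad j(s)=\int k(t)\phi(t/s)\,dt .$$
As $s\to\infty$, dominated convergence gives $j(s)\to\phi(0)\int k>0$ and $sj'(s)\to0$. Thus $\varepsilon>0$ everywhere, and for $s_0$ large enough
$$\varepsilon(s)\asymp-s\,\varepsilon'(s)\asymp s^{-3}\qquad(s>s_0).\tag{14}$$

*The case $s>s_0$.* By (12), $\theta$ and $\gamma$ are at most $s^{-2}$. Put $\sigma=-\dot s/s$. Differentiating the first two equations of (12) gives
$$\dot\theta=\frac{-rs\,\varepsilon'(s)}{4(1-\theta)}\,\sigma,\qquad\dot\gamma=\frac{2(1-\theta)}{s^2}\,\sigma-(1+s^{-2})\dot\theta .$$
For large $s_0$, this means $\dot\theta=b_1s^{-3}\sigma$ and $\dot\gamma=b_2s^{-2}\sigma$ with $b_1,b_2\asymp1$. The third equation gives $\dot\theta\gamma+\theta\dot\gamma=1$. Hence $\sigma\asymp(\gamma s^{-3}+\theta s^{-2})^{-1}$.

Now $1+\rho=(1+s^2)(1+1/\gamma)$ and $\rho\ge1$. Therefore
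$$-\frac{\dot\rho}\rho\asymp\sigma+\frac{\dot\gamma}\gamma\asymp\frac\sigma{\gamma s^2}\asymp\frac1{\kappa+\gamma^2/s}.\tag{15}$$

If $r\le2$, then (13) gives $\theta\gtrsim s^{-3}\ge\gamma/s$. So $\gamma^2/s\lesssim\kappa$, and (15) has order $c$.

If $r>2$, then (13) gives $\theta+\delta\asymp s^{-3}$. So $\gamma\asymp s^{-2}$, $\rho\asymp s^4$ and $\kappa\asymp\theta s^{-2}\lesssim s^{-5}$. Thus (15) has order $s^5$, and
$$1/T\asymp\theta s^{-2}+\delta^{5/3}\asymp s^{-5}.$$

For uniqueness, the first two equations of (12) express $\theta$ and $\gamma$ as functions of $s$. By (14), both are strictly decreasing on $(s_0,\infty)$ when $s_0$ is large. Hence at most one $s>s_0$ makes them positive with product $\kappa$.

*The case $s\le s_0$.* Here $\varepsilon(s)\gtrsim1$. If $r\le2$, then (13) gives $\theta\gtrsim1$, so $v=c\theta\gtrsim c$.

Suppose $r>2$. Since $f(t)>\max\{-t,0\}$, the ratio $\mathbb Ef(sZ)^2/s^2$ exceeds $1/2$. By continuity it stays away from $1/2$ on $(0,s_0]$. So (13) gives $\gamma\gtrsim1$, and hence $\rho\lesssim1$. It also gives $\theta+\delta\gtrsim1$. Thus either $\delta\gtrsim1$ or $c=1/(\theta\gamma)\lesssim1$, and in both cases $T\asymp1$. ∎

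## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

We have $1/(1-l_i)=1+x_i^T(A-x_ix_i^T)^{-1}x_i$. By (4) and a union bound over $i$, w.h.p. these numbers are all $\lesssim1$ and the eigenvalues of $A$ are $\asymp1$. Proposition 5 then gives
$$\tau_{\rm CG}\asymp\tau_{\rm DA}\asymp\|\Sigma\|\gtrsim1\qquad\text{w.h.p.}$$
It remains to show that $\|\Sigma\|\asymp T$ w.h.p.

**Step 1: the lower bound.** Clearly $\|\Sigma\|\ge v_n$. By (6) and the KLS inequality,
$$-2p\dot\rho_n=\mathrm{Var}(|\beta|^2)\le4K_0\|\Sigma\|\,p\rho_n .$$
So $\|\Sigma\|\gtrsim\max\{1,v_n,-\dot\rho_n/\rho_n\}$ w.h.p. By Proposition 9 and Lemma 10, the right side is $\gtrsim T$ w.h.p.

**Step 2: the upper bound when $r\le2$ or $T$ is bounded.** If $r\le2$, then $\|\Sigma\|\le c=T$.

Suppose that $r>2$ and $T\le T_0$, where $T_0=T_0(R)$ is chosen below. Lemma 10(ii) and Proposition 9 give $\rho_n\lesssim1$ w.h.p. Hence $\sum_i\langle\eta_i^2\rangle\le\|X\|^2p\rho_n\le K_1n$ for some $K_1=K_1(R)$.

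By (4) and a union bound, there is an absolute $\alpha>0$ such that, w.h.p., $\sigma_{min}(X_J)\ge1/10$ for every set of rows $J$ with $|J|\ge(1-\alpha)n$. The set $J=\{i:\langle\eta_i^2\rangle\le K_1/\alpha\}$ is this large. Its elements satisfy $\pi(\eta_i\le a)\ge1/2$ with $a=\sqrt{2K_1/\alpha}$. Every unit vector equals $X_J^T\lambda$ for some $|\lambda|\le10$, so Theorem 6 gives $\|\Sigma\|\lesssim1\lesssim T$.

For the rest of the proof, $r>2$ and $T>T_0$. By Lemma 10(ii), a large $T_0$ makes $s$ exceed any prescribed constant at every solution of (10). The solution $(q,v)$ is then unique, and $(q_n,v_n)\to(q,v)$ in probability. Moreover
$$v\asymp s^2,\qquad q\asymp s^4,\qquad T\asymp s^5,\qquad-\dot\rho_n\lesssim s^9\ \text{ w.h.p.}\tag{16}$$

**Step 3: an explicit substitute for the posterior mean.** Let $M(m)=\nu_{m,v}(t)$. By (7), $M'=1-vh''(\zeta)/(1+v)$ lies in $(1/(1+v),1)$. So $M$ is a smooth increasing bijection of $\mathbb R$. Define $\psi$ by $\psi(M(m))=\nu_{m,v}(f)$. Then
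$$-\psi'(M(m))=\frac{h''(\zeta)}{1+v(1-h''(\zeta))}\in(0,1).$$

Applying $\psi$ coordinatewise, set $G(b)=\kappa b-X^T\psi(Xb)$. This is the gradient of a smooth $\kappa$-strongly convex function, so it is a diffeomorphism of $\mathbb R^p$. By Lemma 8(ii), $\langle f(\eta_n)\rangle-\psi(\bar\eta_n)\to0$ in $L^2(\mathbb P)$. Exchangeability and the first identity in (9) then give $|G(\bar\beta)|=o_P(\sqrt p)$.

Draw $\xi\sim N(0,I_p/p)$ independently of $X$. Put $\hat\beta=G^{-1}(\xi)$ and $\hat\eta=X\hat\beta$. Strong convexity yields
$$|\hat\beta-\bar\beta|\le c\,|\xi-G(\bar\beta)|=o_P(\sqrt p),\qquad|\hat\eta-\bar\eta|=o_P(\sqrt p).\tag{17}$$

**Step 4: selecting rows.** Let $b_*=M(\sqrt{1+v})$, so that $\sqrt{1+v}\le b_*\lesssim s$. Define
$$I=\{i:|\hat\eta_i|\le b_*\}.$$
We have $\mathbb P(M(\sqrt qZ)\le b_*)=\Phi(1/s)$. Since $f(\zeta)>-\zeta$, we also have $M(m)\ge m/(1+v)$. This gives
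$$\mathbb P(M(\sqrt qZ)<-b_*)\le\mathbb P(sZ<-(1+v))\lesssim s^{-2}.$$
For large $s$, Proposition 9 and (17) therefore give $|I|/n\ge1/2+1/(4s)$ w.h.p. Since $r>2$,
$$|I|\ge p\Big(1+\frac1{2s}\Big)\qquad\text{w.h.p.}\tag{18}$$

The measure $\nu_{m,v}$ has variance $vM'(m)\le v$, and it increases stochastically with $m$. So for every $m\le m_*:=2\sqrt{1+v}$,
$$\nu_{m,v}((-\infty,0])\ge\Phi(-1)\int_{-1}^0N(dt\mid m_*,v)\ge\frac{2b_0}s,$$
for some $b_0=b_0(R)>0$. Define
$$J=\{i\in I:\ \mathrm{Var}(\eta_i)\le v+1,\ \ \pi(\eta_i\le1)\ge b_0/s\}.$$
By (17), exchangeability and Lemma 8(ii), $\hat\eta_n=M(m)+o_P(1)$. Hence $\mathbb P(n\in I,\ m>m_*)\to0$. A second use of Lemma 8(ii) gives $\mathbb P(n\in I\setminus J)\to0$, so $|I\setminus J|=o_P(n)$.

Theorem 6 with $a=1$ now gives, for every $\lambda\in\mathbb R^J$,
$$\mathrm{Var}(\lambda^TX_J\beta)\lesssim s^3|\lambda|^2.\tag{19}$$

**Step 5: the smallest singular value of the selected rows.** We claim that w.h.p.
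$$|X_Jw|\ge\frac{|w|}{16s}\qquad\text{for all }w\perp\hat\beta.\tag{20}$$

By the change of variables $\xi=G(b)$, the pair $(X,\hat\beta)$ has density proportional to
$$\exp\Big(-\frac p2\|X\|_F^2-\frac p2|G(b)|^2\Big)\,\mathcal D,\qquad\mathcal D=\det(\kappa I_p+X^TDX),\qquad D=\mathrm{diag}(-\psi'(Xb)).$$
Condition on $(\hat\beta,\hat\eta)$. This fixes $I$, $D$ and $\hat\psi=\psi(\hat\eta)$. In an orthonormal basis whose first vector is $e=\hat\beta/|\hat\beta|$, write $X=[g,Y]$. The column $g=\hat\eta/|\hat\beta|$ is fixed, and $|G(\hat\beta)|^2$ equals a constant plus $|Y^T\hat\psi|^2$.

Let $\mathbb P_*$ be the law under which the columns of $Y$ are independent $N(0,p^{-1}(I_n+\hat\psi\hat\psi^T)^{-1})$ vectors. The conditional law of $Y$ then has density $\mathcal D/\mathbb E_*\mathcal D$ with respect to $\mathbb P_*$.

To bound this density, choose an orthogonal matrix $O$ that diagonalizes $D^{1/2}(I_n+\hat\psi\hat\psi^T)^{-1}D^{1/2}$. Put $B=OD^{1/2}X$. Under $\mathbb P_*$, the first column of $B$ is fixed. Its other entries are independent centred Gaussians, whose positive variances depend only on the row.

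By the Cauchy–Binet formula, $\mathcal D=\det(\kappa I_p+B^TB)$ is a positive linear combination of squared minors of $B$. In each minor, rescale the rows to unit variance. If the fixed column is present, rotate it onto a coordinate axis. This shows that each squared minor is distributed as a constant times a product of independent $\chi^2_1,\dots,\chi^2_k$ variables, with $k\le p$. The ratio of its $L^2$ and $L^1$ norms is
$$\prod_{j\le k}(1+2/j)^{1/2}\le p+1 .$$
By Minkowski's inequality, $\mathcal D$ satisfies the same bound. Hence, for every event $E$,
$$\mathbb P(E\mid\hat\beta,\hat\eta)\le(p+1)\,\mathbb P_*(E)^{1/2}.\tag{21}$$

Assume (18), and fix $J'\subseteq I$ with $|I\setminus J'|\le\alpha n$, where now $\alpha=\alpha(s,R)>0$ is small. Then $|J'|-1\ge p(1+1/(3s))$ for large $n$. Project the columns of $Y_{J'}$ onto the subspace of $\mathbb R^{J'}$ orthogonal to $\hat\psi_{J'}$. Under $\mathbb P_*$, in an orthonormal basis of that subspace, the projection is a $(|J'|-1)\times(p-1)$ matrix of independent $N(0,1/p)$ entries.

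Since $\sqrt{1+1/(3s)}-1\ge1/(8s)$, inequality (4) gives
$$\mathbb P_*\Big(\sigma_{min}(Y_{J'})<\frac1{16s}\Big)\le e^{-p/(512s^2)}.$$
There are at most $\exp(n\alpha(1+\log(1/\alpha)))$ choices of $J'$. For small $\alpha$, the union of these events is therefore exponentially unlikely under $\mathbb P_*$, and by (21) also under $\mathbb P$. The set $J$ is one of the sets $J'$ w.h.p., which proves (20).

**Step 6: conclusion.** Let $w$ be a unit vector. By (20), we can write
$$w=X_J^T\lambda+t\,e\qquad\text{with }|\lambda|\le16s .$$
Taking the inner product with $e$, and using $|\hat\beta|^2\asymp s^4p$ w.h.p., gives
$$|t|\le1+\frac{|\lambda|\,|\hat\eta_J|}{|\hat\beta|}\le1+\frac{16s\,b_*\sqrt n}{|\hat\beta|}\lesssim1 .$$
Together with (19), this yields $\|\Sigma\|\lesssim s^5+e^T\Sigma e$.

By (17) and $\Sigma\preceq cI$, we have $e^T\Sigma e=\bar\beta^T\Sigma\bar\beta/(pq)+o_P(1)$. Write $2\bar\beta^T\beta=|\beta|^2-|\beta-\bar\beta|^2+|\bar\beta|^2$. Then (6) and the KLS inequality give
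$$4\,\bar\beta^T\Sigma\bar\beta\le2\mathrm{Var}(|\beta|^2)+2\mathrm{Var}(|\beta-\bar\beta|^2)\le-4p\dot\rho_n+8K_0\|\Sigma\|\,pv_n .$$
By (16), we conclude that w.h.p.
$$\|\Sigma\|\lesssim s^5+\|\Sigma\|/s^2 .$$
The implied constant does not depend on $T_0$. For $T_0$ large enough, the last term can be absorbed into the left side. Hence $\|\Sigma\|\lesssim s^5\asymp T$. ∎

### B.2 Proof of Proposition 4

Write $t_\pm=\max\{\pm t,0\}$, and define
$$H(u)=\kappa|u|^2+|(Xu)_-|^2,\qquad\epsilon=\min_{u\ne0}\frac{H(u)}{u^TAu}.$$

**A deterministic bound.** We first show that $\tau_{\rm EC}\ge1/(2\epsilon)$. We have $\nabla H(u)/2=Au-X^T(Xu)_+$, so a minimizer $u$ satisfies $A^{-1}X^T(Xu)_+=(1-\epsilon)u$.

As $t\to\infty$, $U(tw)/t^2\to H(w)/2$ locally uniformly in $w$. For $\mu_t=N(tu,I_p)$, it follows that
$$\mathrm{KL}(\mu_t,\pi)=t^2H(u)/2+o(t^2).$$
In one iteration started from $\mu_t$, we have $z/t\to(Xu)_+$ in probability. The new value of $\beta/t$ therefore tends to $(1-\epsilon)u$.

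Apply the inequality $\mathrm{KL}(\mu,\pi)\ge\mu(B)\log(1/\pi(B))-\log2$ to the ball $B$ with centre $t(1-\epsilon)u$ and radius $\alpha t$. Letting $t\to\infty$ and then $\alpha\to0$ gives
$$\mathrm{KL}(\mu_tP_{\rm MG},\pi)\ge(1-\epsilon)^2t^2H(u)/2-o(t^2).$$
Hence $\tau_{\rm EC}\ge1/(2\epsilon)$.

**An almost separating direction.** Let $d=\max\{r-2,\sqrt\kappa\}$. It suffices to show that $\epsilon\lesssim d^2$ w.h.p. This is trivial if $d>1/6$, because $\epsilon\le1$. If $r<2$, the data are separable w.h.p. (Cover, 1965), and then $\epsilon\le\kappa\|A^{-1}\|\lesssim d^2$.

Suppose that $r\ge2$ and $d\le1/6$. For $u=(1,w)$ with $w\in\mathbb R^{p-1}$, consider
$$\varphi_n(L)=\min_{|w|\le L}|(Xu)_-|=\min_{|w|\le L}\ \max_{a\ge0,\,|a|\le1}(-a^TXu).$$
We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Over compact convex sets, it bounds the deviation probabilities of this value by twice those of the problem with objective $p^{-1/2}(|u|\,g_1^Ta+|a|\,g_2^Tu)$. Here $g_1$ and $g_2$ are independent standard Gaussian vectors. Optimizing over $a$ and over the direction of $w$ shows that, in probability,
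$$\varphi_n(L)\to\varphi(L)=\min_{0\le t\le L}\Big(\sqrt{r/2}\,\sqrt{1+t^2}-t\Big).$$

Take $L=d^{-1/2}$. Then
$$\varphi(L)\le\Big(1+\frac d4\Big)\Big(L+\frac1{2L}\Big)-L<\sqrt d,\qquad\varphi(L/4)\ge\frac1{2\sqrt{1+L^2/16}}>\sqrt d .$$
So w.h.p. a minimizer for $\varphi_n(L)$ satisfies $|w|>L/4$ and $|(Xu)_-|<\sqrt d$. It follows that $|(Xu)_-|\le4d\,|u|$. Therefore $\epsilon\le\|A^{-1}\|(\kappa+16d^2)\lesssim d^2$. ∎
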